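# Tight Oracle Bounds for Minimum Cost Markov Chains with Return Probability Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal AIFV codes are found by solving a minimum cost Markov chain problem whose states are accessed through a local optimization oracle. We determine how many oracle calls an exact solution needs when chains have $m$ states, the data have $b\ge C\log m$ bits ($C$ an absolute constant), and every state moves to state $0$ with probability at least a fixed $\delta\in(0,1/2]$. For deterministic algorithms the answer is $\Theta(m^2b/(m+\log b))$, and the known iterative algorithm attains it. When $m/\log^2 b$ and $b/\log m$ tend to infinity, even its leading constant is optimal.

For randomized algorithms and $b\ge C(m/\delta^2)^4$, the answer drops to $\Theta(mb/\log b)$. The hard instances are general Markov chain instances, not AIFV ones, but they have the boundary property on which the binary search for AIFV-3 codes relies.

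## I. Introduction

We write $[m]=\{0,\dots,m-1\}$ and $\langle n\rangle=\{1,\dots,n\}$. Logarithms are binary, $\|\cdot\|$ is the maximum norm, $\preceq$ is the coordinatewise order, and $C$ is a sufficiently large absolute constant.

An AIFV-$m$ code switches among $m$ coding trees, and its average length is the cost of a Markov chain on those trees [1], [2]. There are too many trees to list. The known constructions therefore pick a point $\mathbf x\in\mathbb R^{m-1}$, compute the locally optimal tuple $\mathbf S(\mathbf x)$, and repeat. The next point is chosen by an iterative rule [1], [3], by the Ellipsoid method [4], or by binary search [5], [6].

Golin, Dolatabadi and Zamani [6] proved that the iterative algorithm terminates, with the number of permissible chains as the only bound on its length. For AIFV-3 codes with $b$-bit probabilities, they also gave a binary search with $O(b^2)$ local optimizations, based on a boundary property of the AIFV polytope. We ask how far these counts can be reduced by *any* rule for choosing the points.

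We obtain three results for instances in which each state moves to state $0$ with probability at least $\delta\le 1/2$.

1. For fixed $\delta$ and $b\ge C\log m$, the iterative algorithm makes $O(m^2b/(m+\log b))$ calls to $\mathbf S(\mathbf x)$. Every deterministic algorithm needs that many, up to a constant factor (Theorem 2). For $m=3$ this is $\Theta(b/\log b)$.
2. If $m\gg\delta^{-4}\log^2(mb)$ and $b\gg\log(mb)$, both bounds become $(1+o(1))\,mb/\log\frac1{1-\delta}$ (Theorem 3).
3. If $b\ge C(m/\delta^2)^4$, randomized algorithms need exactly $\Theta(mb/\log b)$ calls (Theorem 4). As $b\to\infty$, randomization therefore saves a factor $\Theta(m)$.

All the lower bounds hold even if the boundary property is promised. They do not apply to algorithms that use further facts about coding trees.

The iterative algorithm is Howard's policy iteration. Its linear convergence under discounting, and the resulting weakly polynomial bound, are classical [7], [8]. The strongly polynomial bound of [9] grows with the number of permissible states, which can be exponential here. The lower bounds of [10], [11] concern policy iteration alone, with no fixed $\delta$.

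The closest lower bounds for a class of algorithms are those of Goyal and Grand-Clément [12] and Lee and Ryu [13]. They impose a span condition that excludes policy iteration, and they last for fewer than $m$ steps. Ours have neither restriction. In one dimension, a logarithmic saving like that in $b/\log b$ is known for Newton's method [14], and [15] proves a matching minimax rate for finding roots of monotone concave functions. The tight dependence on $m$ and the gain from randomization appear to be new.

### A. The Minimum Cost Markov Chain Problem

Fix $m\ge2$. An instance consists of finite nonempty sets $\mathbb S_0,\dots,\mathbb S_{m-1}$. A *state* $S\in\mathbb S_k$, said to have *type* $k$, is a cost $\ell(S)\ge0$ together with a probability vector $q(S)=(q_j(S))_{j\in[m]}$ with $q_0(S)>0$.

A *permissible chain* $\mathbf S=(S_0,\dots,S_{m-1})$ takes one state of each type. It has a unique stationary distribution $\pi$, and $\mathrm{cost}(\mathbf S)=\sum_k\pi_k\ell(S_k)$. The task is to find a permissible chain of least cost.

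**Definition 1.** Let $0<\delta\le1/2$. In an *$(m,b,\delta)$-instance*, all $\ell(S)$ and $q_j(S)$ lie in $2^{-b}\mathbb Z$, and every state has $\ell(S)\le 2^b$ and $q_0(S)\ge\delta$. Put
$$\lambda=\log\tfrac1{1-\delta}\in[\delta,2\delta],\qquad L=(m+1)b+2\log(1/\delta).$$

### B. The Markov Chain Polytope and Its Oracle

We use the notation of [4], [6], with the convention $x_0=0$. For $\mathbf x\in\mathbb R^{m-1}$ and $S\in\mathbb S_k$, let
$$f_k(\mathbf x,S)=\ell(S)+\sum_{j=1}^{m-1}q_j(S)x_j-x_k,\qquad g_k(\mathbf x)=\min_{S\in\mathbb S_k}f_k(\mathbf x,S).$$
The Markov Chain Polytope is the region between height $0$ and the graph of $\min_k g_k$. Let $S_k(\mathbf x)$ be the lexicographically first state attaining $g_k(\mathbf x)$, and let $\mathbf S(\mathbf x)=(S_k(\mathbf x))_{k\in[m]}$.

The $m$ hyperplanes of a chain meet in a single point $(\mathbf p,c)$, its *multi-typed intersection*. Averaging the equations $f_k(\mathbf p,S_k)=c$ against $\pi$ shows that $c$ is the cost of the chain.

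**Definition 2.** A *call* at any $\mathbf x\in\mathbb R^{m-1}$ returns the costs and transition probabilities of all $m$ states of $\mathbf S(\mathbf x)$. An algorithm knows $m,b,\delta$, sees the instance only through calls, and has unlimited computing power.

$\mathsf{Det}(m,b,\delta)$ is the least number of calls with which a deterministic algorithm solves every $(m,b,\delta)$-instance. $\mathsf{Rand}(m,b,\delta)$ is the same quantity for randomized algorithms that succeed on each instance with probability at least $2/3$.

**Definition 3.** An instance has the *cube property* if, for all $\mathbf x\in[0,1]^{m-1}$ and $k\ge1$,
$$x_k=0\ \Rightarrow\ g_0(\mathbf x)\le g_k(\mathbf x),\qquad x_k=1\ \Rightarrow\ g_k(\mathbf x)\le g_0(\mathbf x).$$

This is the boundary property used by the binary search of [6].

## II. The Iterative Algorithm

> **Algorithm 1** (as formulated in [6], started from $\mathbf S(\mathbf 0)$)
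>
> 1. Set $\mathbf S^0=\mathbf S(\mathbf 0)$. Write $(\mathbf p_i,c_i)$ for the multi-typed intersection of $\mathbf S^i$.
> 2. For $i=0,1,\dots$, set $\mathbf S^{i+1}=\mathbf S(\mathbf p_i)$. Return $\mathbf S^{i+1}$ as soon as $\mathbf p_{i+1}=\mathbf p_i$.

We measure progress through Ross's reduction to discounting [16]. Put $\tilde q(S)=q(S)-(\delta,0,\dots,0)$, a nonnegative vector with sum $1-\delta$. The substitution $V_k=x_k+c/\delta$, $k\in[m]$, is a bijection between pairs $(\mathbf x,c)$ and vectors $V\in\mathbb R^m$. It gives
$$f_k(\mathbf x,S)-c=\ell(S)+\tilde q(S)\cdot V-V_k.\tag{1}$$

Let a chain $\mathbf S$ have cost vector $\boldsymbol\ell$, and let $\tilde Q$ have rows $\tilde q(S_k)$. By (1), its multi-typed intersection corresponds to
$$V(\mathbf S)=\sum_{j\ge0}\tilde Q^j\boldsymbol\ell\in[0,2^b/\delta]^m.$$
The map $V\mapsto\big(\min_{S\in\mathbb S_k}\ell(S)+\tilde q(S)\cdot V\big)_k$ is a contraction. Its fixed point $V^*$ corresponds to the unique pair $(\mathbf x^*,c^*)$ with $g_k(\mathbf x^*)=c^*$ for all $k$.

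Define the *slack* of $S\in\mathbb S_k$ as $\Delta(S)=f_k(\mathbf x^*,S)-c^*\ge0$. Define the *error* of a chain as $\mathbf e=V(\mathbf S)-V^*$. If $\boldsymbol\Delta$ is the chain's vector of slacks, then $\mathbf e=\boldsymbol\Delta+\tilde Q\mathbf e$, so
$$0\preceq\boldsymbol\Delta\preceq\mathbf e,\qquad \|\mathbf e\|\le\|\boldsymbol\Delta\|/\delta,\qquad \mathrm{cost}(\mathbf S)=c^*+\delta e_0.\tag{2}$$

Thus $\mathbf S(\mathbf x^*)$ has error $0$ and is optimal, and **every optimal chain has $\Delta(S_0)=0$**. When Algorithm 1 stops, all $g_k(\mathbf p_i)$ are equal, so it returns $\mathbf S(\mathbf x^*)$.

The next lemma collects standard estimates.

**Lemma 1.** *Let a chain of an $(m,b,\delta)$-instance have multi-typed intersection $(\mathbf p,c)$ and error $\mathbf e$.*

- *(a) The error $\mathbf e'$ of $\mathbf S(\mathbf p)$ satisfies $\|\mathbf e'\|\le(1-\delta)\|\mathbf e\|$.*
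- *(b) Either $\mathbf e=0$ or $\delta2^{-mb}\le\|\mathbf e\|\le2^b/\delta$. The ratio of these bounds is $2^L$.*
- *(c) $\|\mathbf p-\mathbf x^*\|\le\|\mathbf e\|$, and $\delta\|\mathbf e\|\le c-\min_kg_k(\mathbf p)\le\|\mathbf e\|$.*

*Proof.* See the appendix. ∎

For large $b$, most iterations do much better than (a). A slow iteration needs a transition vector that is far from those returned much later, and the simplex has limited room for such vectors.

**Theorem 1.** *On an $(m,b,\delta)$-instance, Algorithm 1 makes at most $L/\lambda+3$ calls. If $b\ge(9/\delta)^{4m}$, it makes $O(m^2b/\log b)$ calls, with an absolute implied constant.*

*Proof.* Let $\mathbf e^i$ be the error of $\mathbf S^i$. The number of calls is at most two more than the number of $i$ with $\mathbf e^i\ne0$. Lemma 1(a) and (b) give the first bound.

For the second, put $\tau=b^{-1/(4m)}\le\delta/9$. Call $i$ *slow* if $\|\mathbf e^{i+1}\|>\tau\|\mathbf e^i\|$. By Lemma 1, the number of other indices with $\mathbf e^i\neq0$ is at most
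$$L/\log(1/\tau)+1=O(m^2b/\log b).$$

If $i$ is slow, then by (2) some $k$ has $\Delta(S_k^{i+1})>\delta\tau\|\mathbf e^i\|$. Label $i$ by this $k$ and the integer vector $\lfloor Jq(S_k^{i+1})\rfloor$, where $J=\lceil2m/(\delta\tau)\rceil$. The number of labels is at most
$$m\binom{J+m}{m}\le m\Big(\frac9{\delta\tau}\Big)^m\le m\sqrt b .$$

Suppose slow indices $i<j$ share a label. Put $S=S_k^{i+1}$ and $S'=S_k^{j+1}$, so that $\|q(S)-q(S')\|_1\le m/J\le\delta\tau/2$. Since $S$ is a minimizer at $\mathbf p_i$, (1) gives
$$\Delta(S)+\tilde q(S)\cdot\mathbf e^i\le\Delta(S')+\tilde q(S')\cdot\mathbf e^i.$$
It follows that
$$\tfrac{\delta\tau}2\|\mathbf e^i\|<\Delta(S')\le\|\mathbf e^{j+1}\|\le(1-\delta)^{j-i+1}\|\mathbf e^i\|.$$
Each label is therefore used at most $\lambda^{-1}\log(2/(\delta\tau))\le b^{1/8}\log b$ times. Hence there are at most $mb^{5/8}\log b=O(mb/\log b)$ slow indices. ∎

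## III. Layered Instances

Our hard instances consist of layers of states that approach the optimum on finer and finer scales. These scales call for costs with about $mb$ bits, while only $b$ bits are available.

We store the extra digits as transition probabilities into auxiliary states, whose coordinates in $\mathbf x^*$ are $B^{-1},B^{-2},\dots$. An algorithm could try to expose a late layer by calling with other values of those coordinates. A penalty term makes such calls favor the early layers.

Fix $d\in\langle m-1\rangle$ and put $n=m-1-d$. Write $\mathbf x=(\mathbf y,\mathbf z)\in\mathbb R^d\times\mathbb R^n$. Fix also an integer $T\ge1$ and $\eta\in(0,1/8]$. Let $B$ be the largest power of two with
$$14mTB\le\eta2^b,$$
assume $B\ge4$, and put $\omega=2^{-b}B^{-n}$.

When $b\ge C\log m$, each fixed polynomial in $mb$ that occurs below is at most $2^{b/4}$. In particular, $B\ge2^{b/2}$ if $\eta=1/8$ and $T\le mb$.

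**Definition 4.** A *layered system* has layers $t\in\langle T+1\rangle$. Layer $t$ consists of a vector $\mathbf w^t\in[0,1/2]^d\cap\omega\mathbb Z^d$ and a finite nonempty set of functions $\psi(\mathbf y)=\mathbf a\cdot\mathbf y+\alpha$, whose minimum is denoted $\Psi_t$. We require the following.

1. Each function has $0\preceq\mathbf a\in2^{-b}\mathbb Z^d$, $\sum_ja_j\le1-\delta-\eta$, $\alpha\in\omega\mathbb Z$ and $|\alpha|\le1/2$.
2. $\mathbf w^1\preceq\dots\preceq\mathbf w^{T+1}=:\mathbf y^*$.
3. $\Psi_{T+1}(\mathbf y^*)=0$, and $\Psi_t(\mathbf y^*)>\|\mathbf y^*-\mathbf w^t\|$ for $t\le T$.

Layer $t$ *screens* $\mathbf y$ if $\Psi_t(\mathbf y)<\Psi_{t'}(\mathbf y)$ for all $t'>t$.

**Lemma 2.** *Each layer can be converted into states of every type, without knowledge of the other layers, so that the instances $I_t$ formed by layers $1,\dots,t$ satisfy the following.*

- *(a) Every $I_t$ is an $(m,b,\delta)$-instance with the cube property.*
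- *(b) If layer $t$ screens $\mathbf y$, then for every $\mathbf z$ the instances $I_t,\dots,I_{T+1}$ give the same answer at $(\mathbf y,\mathbf z)$.*
- *(c) The type-$0$ state of an optimal chain of $I_{T+1}$ does not belong to $I_T$. It determines the function of layer $T+1$ from which it came.*

*Proof.* Put $z_0=1$, $z_j^*=B^{-j}$, $\xi_j=Bz_j-z_{j-1}$ and $E=2^{-b}\sum_{j=1}^n|\xi_j|$. For $X\in\omega\mathbb Z$, expand
$$2^bX=\sum_{j=0}^nD_jB^{-j},\qquad D_0\in\mathbb Z,\quad D_1,\dots,D_n\in[B],$$
and define $\widehat X(\mathbf z)=2^{-b}\sum_{j=0}^nD_jz_j$. Since $z_j-z_j^*=\sum_{i=1}^jB^{i-j-1}\xi_i$, we have
$$|\widehat X(\mathbf z)-X|\le2^{-b}(B-1)\sum_j|z_j-z_j^*|\le E.\tag{3}$$

Extend $\mathbf w^t$ to all types by $w^t_0=0$ and $w^t_{d+j}=B^{-j}$. For each function $\mathbf a\cdot\mathbf y+\alpha$ of layer $t$, each $k\in[m]$ and each $\sigma\in\{\pm1\}^n$, create the type-$k$ state $S$ with
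$$f_k(\mathbf x,S)=1+\mathbf a\cdot\mathbf y+\widehat\alpha(\mathbf z)+\widehat{w^t_k}(\mathbf z)+2^{-b}\sum_{j=1}^n\mu_j\xi_j-x_k,\tag{4}$$
where $\mu_j=8T+4(T+1-t)\sigma_j\in[4T,12T]$. This formula specifies $\ell(S)$ and $q_1(S),\dots,q_{m-1}(S)$. The remaining probability is $q_0(S)$.

(a) All coefficients lie in $2^{-b}\mathbb Z$. With $\mu_{n+1}=0$, the coefficient of $z_j$ in $\sum\mu_j\xi_j$ is $B\mu_j-\mu_{j+1}\in[0,12TB]$. So the transition probabilities to the last $n$ types are nonnegative and total at most $n(12T+2)B2^{-b}\le\eta$. Hence $q_0(S)\ge\delta$.

The cost lies below $1+\alpha+w_k^t$ by at most $(12T+2)2^{-b}\le\eta$, so it is in $[0,2]$.

On the cube, $0\le\widehat{w^t_k}(\mathbf z)\le1/2+\eta$, while $\widehat{w^t_0}=0$. Therefore $g_0\le g_k+x_k\le g_0+1$ there, which gives the cube property.

(b) Minimize (4) over $\sigma$ and over the functions of layer $t$. By (3), the result is within $2E$ of
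$$\Psi_t(\mathbf y)+w_k^t-4(T+1-t)E+(\text{terms independent of }t).$$
For $t'>t$ this expression is larger by more than $4E$. So no state of a later layer is a minimizer.

(c) At $(\mathbf y^*,\mathbf z^*)$, formula (4) equals $1+\psi(\mathbf y^*)+w_k^t-w_k^{T+1}$. By condition 3, this exceeds $1$ for $t\le T$ and has minimum $1$ over layer $T+1$. Hence $\mathbf x^*=(\mathbf y^*,\mathbf z^*)$ and $c^*=1$ in $I_{T+1}$, and every state of $I_T$ has positive slack. The first claim now follows from (2). The second follows from $f_0((\mathbf y,\mathbf z^*),S)=1+\psi(\mathbf y)$. ∎

Our first application hides random digits in nested intervals, in the manner of Nemirovski and Yudin [17].

**Lemma 3.** *If $b\ge C\log m$, then $\mathsf{Rand}(m,b,\delta)=\Omega(mb/\log(mb))$, even on instances with the cube property.*

*Proof.* Take $d=1$ and $\eta=1/8$. Let $T$ be the largest power of two not exceeding $(m-1)b/(40\log(mb))$. Put
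$$\theta=\frac1{8T},\qquad K=4T,\qquad\rho=\frac{\theta}{16K},\qquad r_t=\rho^t .$$
Draw $\zeta_1,\dots,\zeta_T$ independently and uniformly from $[K]$. Set $u^1=0$ and $u^{t+1}=u^t+r_t\zeta_t$, so that $0\le u^{t'}-u^t<2Kr_t$ for $t'>t$. Define $w^t=u^t$ and
$$\Psi_t(y)=\theta T(y-u^t)-\theta(T+1-t)|y-u^t|+\kappa_t,$$
where $\kappa_t=2Kr_t$ for $t\le T$ and $\kappa_{T+1}=0$.

Each $\Psi_t$ is the minimum of at most two lines, with slopes in $[0,1/4]\cap\theta\mathbb Z$, and $\theta\ge2^{-b}$. The intercepts and the $u^t$ are at most $1/2$ in absolute value. They are multiples of the power of two $\theta\rho^T\ge2^{-(m-1)b/2}\ge\omega$. Also $\Psi_t(y^*)\ge2Kr_t>y^*-u^t$ for $t\le T$. So this is a layered system.

For $t'>t$, replacing $u^{t'}$ by $u^t$ changes $\Psi_{t'}$ by at most $Kr_t/2$. Thus
$$\Psi_{t'}(y)-\Psi_t(y)\ge\theta|y-u^t|-\tfrac52Kr_t .$$
Since $4Kr_{t+1}/\theta=r_t/4$, layer $t+1$ screens $y$ whenever $|y-u^{t+1}|\ge r_t/4$.

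Fix the random choices of an algorithm that makes at most $T-1$ calls. Consider a simulated run in which call $t$ is answered from $I_{t+1}$. The point of call $t$ then depends only on $\zeta_1,\dots,\zeta_{t-1}$, and at most one value of $\zeta_t$ puts $u^{t+1}$ within $r_t/4$ of its $y$-coordinate. By Lemma 2(b), the simulation differs from the true run on $I_{T+1}$ with probability at most $(T-1)/K$.

The simulated output does not depend on $\zeta_T$. By Lemma 2(c), it is correct with probability at most $1/K$. The true run therefore succeeds with probability at most $T/K=1/4$. Averaging over the algorithm's random choices shows that it succeeds with probability at most $1/4$ on some instance. ∎

## IV. Proof of Optimality of Algorithm 1

Lemma 3 spends $\Theta(\log T)$ bits of precision on each call. Against a deterministic algorithm we can spend fewer, by using a resisting oracle [17].

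The adversary keeps a stock of well-separated transition vectors. At each call it uses the one that looks cheapest at the queried point. It then raises the hidden optimum along that vector, so that the new states have positive slack after all.

**Lemma 4.** *Let $K,N,N',W$ be positive integers with $K=1$ or $W=1$. Let $\mathcal V\subseteq\{0,\dots,K\}^d$ contain at least $T+1$ vectors, with $\mathbf v\cdot\mathbf v=N$ and $\mathbf v\cdot\mathbf v'<N'$ for distinct $\mathbf v,\mathbf v'\in\mathcal V$. Let $0<\theta\in2^{-b}\mathbb Z$ satisfy $\theta\sum_jv_j\le1-\delta-\eta$ for all $\mathbf v\in\mathcal V$. Suppose $\rho\in(0,1)$ satisfies*
$$\theta\Big(N-(W-1)N'-\frac{N'}{1-\rho}\Big)\ge\frac{K\rho}{1-\rho^W},\tag{5}$$
$$4KT^2\rho^{-T}\le B^n.\tag{6}$$
*Then $\mathsf{Det}(m,b,\delta)>T$, even on instances with the cube property.*

*Proof.* Define integers $M_T=1$ and $M_t=\lceil M_{t+1}/\rho\rceil$, and put $r_t=M_tB^{-n}$. Then $r_{t+1}\le\rho r_t$ and $M_t\le T\rho^{-T}$. By (6), $K\sum_tr_t\le1/4$. Put
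$$\kappa_t=\theta N'\sum_{s=t}^Tr_s,\qquad\mathbf u^1=0.$$

We may assume that the algorithm makes exactly $T$ calls. On call $t$, at $(\mathbf y^t,\mathbf z^t)$, the adversary acts as follows.

1. It picks an unused $\mathbf v^t\in\mathcal V$ minimizing $\mathbf v\cdot(\mathbf y^t-\mathbf u^t)$.
2. It forms $\bar{\mathbf v}^t$ from $\mathbf v^t$ by zeroing every coordinate in the support of some $\mathbf v^s$ with $t-W<s<t$.
3. It sets $\mathbf u^{t+1}=\mathbf u^t+r_t\bar{\mathbf v}^t$ and defines layer $t$ by
$$\Psi_t(\mathbf y)=\theta\,\mathbf v^t\cdot(\mathbf y-\mathbf u^t)-\kappa_t,\qquad\mathbf w^t=\mathbf u^{t+1}.$$
4. It answers according to $I_t$.

After the last call it picks any unused $\mathbf v^{T+1}$. It defines $\Psi_{T+1}$ by the same formula, with $\kappa_{T+1}=0$, and sets $\mathbf w^{T+1}=\mathbf u^{T+1}$.

*The layers form a layered system.* Each $\mathbf u^t$ lies in $[0,1/4]^d\cap B^{-n}\mathbb Z^d$. By (5), $N'<N$, so $\theta N'<\theta N\le K$ and $\kappa_t\le1/4$. Conditions 1 and 2 follow.

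For condition 3, note that $\mathbf v^t\cdot\bar{\mathbf v}^t\ge N-(W-1)N'$. This is immediate if $W=1$. If $K=1$, each of the at most $W-1$ earlier supports removes fewer than $N'$ ones. So for $t\le T$,
$$\Psi_t(\mathbf y^*)\ge\theta r_t\,\mathbf v^t\cdot\bar{\mathbf v}^t-\kappa_t>\theta r_t\Big(N-(W-1)N'-\frac{N'}{1-\rho}\Big).$$
The times at which any one coordinate is raised are at least $W$ apart. Hence
$$\|\mathbf y^*-\mathbf w^t\|=\Big\|\sum_{s=t+1}^Tr_s\bar{\mathbf v}^s\Big\|\le\frac{K\rho\,r_t}{1-\rho^W}.$$
Together with (5), these two bounds give condition 3.

*Layer $t$ screens $\mathbf y^t$.* For $t'>t$,
$$\Psi_{t'}(\mathbf y^t)-\Psi_t(\mathbf y^t)=\theta(\mathbf v^{t'}-\mathbf v^t)\cdot(\mathbf y^t-\mathbf u^t)+\theta\sum_{s=t}^{t'-1}r_s\big(N'-\mathbf v^{t'}\cdot\bar{\mathbf v}^s\big).$$
The first term is nonnegative by the choice of $\mathbf v^t$. Each summand is positive, because $\mathbf v^{t'}\cdot\bar{\mathbf v}^s\le\mathbf v^{t'}\cdot\mathbf v^s<N'$.

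By Lemma 2(b), all answers are correct for both $I_T$ and $I_{T+1}$. By Lemma 2(c), no chain is both permissible for the first and optimal for the second. The algorithm fails on one of them. ∎

To apply the lemma we first take lattice points on a sphere, as in Behrend's construction [18].

**Theorem 2.** *Fix $\delta\in(0,1/2]$. For all $m\ge2$ and $b\ge C\log m$,*
$$\mathsf{Det}(m,b,\delta)=\Theta\Big(\frac{m^2b}{m+\log b}\Big),$$
*and Algorithm 1 attains this bound. The lower bound has an absolute constant and holds on instances with the cube property.*

*Proof.* If $b\ge(9/\delta)^{4m}$, the upper bound is the second part of Theorem 1. Otherwise $\log b=O_\delta(m)$, and the first part suffices.

For $m\le8$ the lower bound follows from Lemma 3. For $m\ge9$, take $d=\lfloor(m-1)/2\rfloor$, so that $n\ge d\ge\max(4,m/3)$. Put
$$\eta=\tfrac18,\quad W=1,\quad K=\lceil28^2(mb)^{2/d}\rceil,\quad\rho=\frac1{16K^2},\quad T=\Big\lfloor\frac{nb}{4\log(1/\rho)}\Big\rfloor .$$

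At least $K^{d-2}/d$ vectors of $\langle K\rangle^d$ share some squared Euclidean length $N$. Among them, choose a maximal set $\mathcal V$ whose pairwise squared distances exceed $2d$. The number of integer vectors of squared length at most $2d$ is at most
$$\Big(\exp(2)\sum_{j\in\mathbb Z}\exp(-j^2)\Big)^d<14^d.$$
Therefore
$$|\mathcal V|\ge\frac{K^{d-2}}{d\,14^d}\ge\frac{K^{d/2}}{28^d}\ge mb\ge T+1 .$$
Distinct members have inner product less than $N':=N-d$.

Let $\theta$ be the power of two in $\big(\frac1{8dK},\frac1{4dK}\big]$. Since $K\le785\sqrt{mb}$, we have $\theta\ge2^{-b}$. Also $\theta\sum_jv_j\le1/4$.

Condition (5) reads $\theta d\ge\rho(K+\theta N)$. It holds because $\theta d>1/(8K)$ and $\theta N\le K$. Condition (6) holds because $4KT^2\le2^{b/4}$, $\rho^{-T}\le2^{nb/4}$ and $B\ge2^{b/2}$.

Lemma 4 gives $\mathsf{Det}\ge T+1$. Since $\log(1/\rho)=O(1+(\log b)/m)$, this is the claimed bound. ∎

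With many states, the vectors can be chosen sparse and almost disjoint. Then $\rho$ approaches $1-\delta$, and almost all types remain available for storing digits.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1/2]$. Suppose $m\ge C\varepsilon^{-3}\delta^{-4}\log^2(mb)$ and $b\ge C\varepsilon^{-1}\log(mb)$. Then*
$$(1-\varepsilon)\frac{mb}{\lambda}\le\mathsf{Det}(m,b,\delta)\le(1+\varepsilon)\frac{mb}{\lambda}.$$
*Algorithm 1 achieves the upper bound. The lower bound holds on instances with the cube property.*

*Proof.* The appendix gives the parameters for Lemma 4. ∎

**Corollary 1.** *Suppose $m\ge128C\log^2(mb)$ and $b\ge2C\log(mb)$. If only $q_0>0$ is assumed, every deterministic algorithm needs $\Omega\big(m^{5/4}b/\sqrt{\log(mb)}\big)$ calls on some $b$-bit instance with the cube property.*

*Proof.* Apply Theorem 3 with $\varepsilon=1/2$ and $\delta=(8C\log^2(mb)/m)^{1/4}$. ∎

## V. A Faster Randomized Algorithm

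The adversary of Lemma 4 must see each point before choosing the corresponding layer. We now show that this is essential. On most scales, the states returned at a *random* point near $\mathbf x^*$ have very small slack.

> **Algorithm 2.** Start with the chain $\mathbf S(\mathbf 0)$ and repeat the following round.
>
> 1. Let $(\mathbf p,c)$ be the multi-typed intersection of the current chain. Call at $\mathbf p$, obtaining $\mathbf S'$ and $s=c-\min_kg_k(\mathbf p)$. If $s=0$, return the current chain.
> 2. Let $R$ be the least number $2^i$, $i\in\mathbb Z$, with $R\ge2ms/\delta$.
> 3. Call at a uniformly random point of $\mathbf p+(1-\frac1{2m})[-R,R]^{m-1}$, obtaining $\mathbf S''$.
> 4. Run Algorithm 1 on the explicit instance with state sets $\{S_k',S_k''\}$. Its output is the new current chain.

Step 4 makes no calls to the oracle. By Lemma 1(c), any chain that is returned is optimal.

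Call $R=2^i$ *good* if, for $\mathbf x$ uniform in $\mathbf x^*+[-R,R]^{m-1}$,
$$\mathbb E\sum_k\Delta(S_k(\mathbf x))\le2R/\sqrt b .$$

**Lemma 5.** *At most $4m\sqrt b$ of the numbers $2^i$, $i\in\mathbb Z$, are not good.*

*Proof.* Put $\phi(\mathbf u)=\sum_k(c^*-g_k(\mathbf x^*+\mathbf u))$. Let $S=S_k(\mathbf x^*+\mathbf u)$. Since $f_k(\cdot,S)$ is affine,
$$f_k(\mathbf x^*,S)=2f_k(\mathbf x^*+\mathbf u,S)-f_k(\mathbf x^*+2\mathbf u,S)\le2g_k(\mathbf x^*+\mathbf u)-g_k(\mathbf x^*+2\mathbf u).$$
Summing over $k$ gives
$$0\le\sum_k\Delta(S_k(\mathbf x^*+\mathbf u))\le\phi(2\mathbf u)-2\phi(\mathbf u).$$

Let $G(R)$ be the mean of $\phi/R$ over $[-R,R]^{m-1}$. The expected total slack at scale $R$ is then at most $2R(G(2R)-G(R))$. In particular, the increments $G(2R)-G(R)$ are nonnegative.

Each $g_k$ is $2$-Lipschitz, so $|G|\le2m$. The increments over all powers of two therefore sum to at most $4m$. At most $4m\sqrt b$ of them exceed $1/\sqrt b$. ∎

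**Theorem 4.** *If $b\ge C(m/\delta^2)^4$, then $\mathsf{Rand}(m,b,\delta)=\Theta(mb/\log b)$, with absolute constants. Algorithm 2 is always correct and attains this bound in expectation. The lower bound holds on instances with the cube property.*

*Proof.* The lower bound is Lemma 3, since $b\ge m$.

Consider a round that starts with error $\mathbf e\ne0$. Let $\mathbf e'$ and $\mathbf e''$ be the errors of $\mathbf S'$ and $\mathbf S''$. Applying (2) to the explicit instance in Step 4 shows that the new chain has $V\preceq V(\mathbf S')$ and $V\preceq V(\mathbf S'')$. Its error thus has norm at most $\min(\|\mathbf e'\|,\|\mathbf e''\|)\le(1-\delta)\|\mathbf e\|$. By Lemma 1(c),
$$2m\|\mathbf e\|\le R<4m\|\mathbf e\|/\delta.\tag{7}$$

Each value of $R$ therefore occurs in at most $1+\lambda^{-1}\log(2/\delta)\le2/\delta^2$ rounds. By Lemma 5, at most $8m\sqrt b/\delta^2\le b^{3/4}$ rounds use a value that is not good.

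Now suppose $R$ is good. By (7) and Lemma 1(c), the box in Step 3 lies inside $\mathbf x^*+[-R,R]^{m-1}$. It fills a fraction $(1-\frac1{2m})^{m-1}\ge1/2$ of that box. So, conditionally on the past, (2) and (7) give
$$\mathbb E\|\mathbf e''\|\le\frac{4R}{\delta\sqrt b}\le\frac{16m}{\delta^2\sqrt b}\|\mathbf e\|\le\tfrac12b^{-1/4}\|\mathbf e\|.$$
With probability at least $1/2$, the round divides the error by at least $b^{1/4}$. By Lemma 1(b), this can happen at most $4L/\log b+1$ times. The expected number of rounds with good $R$ is at most twice that.

Each round makes at most two calls and $L=O(mb)$, so the expected number of calls is $O(mb/\log b)$. Stopping after three times this bound leaves success probability at least $2/3$. ∎

In summary, once $b$ is large in terms of $m$ and $\delta$, the deterministic complexity is $\Theta(m^2b/\log b)$ and the randomized complexity is $\Theta(mb/\log b)$, both with absolute constants. When only $q_0>0$ is assumed, our lower bounds remain valid, but we do not prove matching upper bounds. We also leave open whether AIFV-$m$ sources can be as hard as the instances built here.

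## References

[1] H. Yamamoto, M. Tsuchihashi and J. Honda, "Almost instantaneous fixed-to-variable length codes," *IEEE Trans. Inf. Theory*, 2015.

[2] W. Hu, H. Yamamoto and J. Honda, "Worst-case redundancy of optimal binary AIFV codes and their extended codes," *IEEE Trans. Inf. Theory*, 2017.

[3] R. Fujita, K. Iwata and H. Yamamoto, "An iterative algorithm to optimize the average performance of Markov chains with finite states," *ISIT*, 2019.

[4] M. J. Golin and A. J. L. Patupat, "The Markov-chain polytope with applications," 2024.

[5] M. Golin and E. Harb, "Polynomial time algorithms for constructing optimal binary AIFV-2 codes," arXiv:2001.11170.

[6] M. J. Golin, R. H. Dolatabadi and A. Zamani, "Better algorithms for constructing minimum cost Markov chains and AIFV codes," arXiv:2405.06831.

[7] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[8] M. L. Littman, T. L. Dean and L. P. Kaelbling, "On the complexity of solving Markov decision problems," *UAI*, 1995.

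[9] Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate," *Math. Oper. Res.*, 2011.

[10] J. Fearnley, "Exponential lower bounds for policy iteration," *ICALP*, 2010.

[11] H. Zhong and Y. Ye, "Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy," arXiv:2609.40147.

[12] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," arXiv:1905.09963.

[13] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," *NeurIPS*, 2023.

[14] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, 1998.

[15] "Minimax-optimal root finding for monotone concave functions," arXiv:2612.46638.

[16] S. M. Ross, "Non-discounted denumerable Markovian decision models," *Ann. Math. Statist.*, 1968.

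[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[19] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

## Appendix: Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Let $\mathbf S$ be the given chain. Let $\boldsymbol\Delta'$ and $\tilde Q'$ belong to $\mathbf S(\mathbf p)$, and put $\mathbf a=\boldsymbol\Delta'+\tilde Q'\mathbf e$. By (1),
$$a_k=\min_{S\in\mathbb S_k}\big(\Delta(S)+\tilde q(S)\cdot\mathbf e\big),\qquad g_k(\mathbf p)=c+a_k-e_k.$$
Taking $S=S_k$ gives $0\preceq\mathbf a\preceq\mathbf e$. Taking $S=S_k(\mathbf x^*)$ gives $\|\mathbf a\|\le(1-\delta)\|\mathbf e\|$.

(a) From $\mathbf e-\mathbf e'=(\mathbf e-\mathbf a)+\tilde Q'(\mathbf e-\mathbf e')$ we get $\mathbf e'\preceq\mathbf e$. Hence $\mathbf e'=\boldsymbol\Delta'+\tilde Q'\mathbf e'\preceq\mathbf a$.

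(b) The upper bound holds because $V(\mathbf S)$ and $V^*$ lie in $[0,2^b/\delta]^m$. For the lower bound, (2) shows that it suffices to bound every nonzero slack from below.

Let $\tilde Q$ and $\boldsymbol\ell$ belong to $\mathbf S(\mathbf x^*)$. Let $M$ be $I-\tilde Q$ with column $0$ replaced by ones, so that $M(c^*,\mathbf x^*)^{\mathsf T}=\boldsymbol\ell$. The columns of $I-\tilde Q$ add up to $\delta\mathbf 1$. Therefore
$$\delta\det M=\det(I-\tilde Q)=\exp\Big(-\sum_{j\ge1}\operatorname{tr}(\tilde Q^j)/j\Big)\in(0,1].$$
For $S\in\mathbb S_k$, append to $[M\ \ \boldsymbol\ell]$ the row $\big(1,(\mathbf 1[j=k]-q_j(S))_{j\ge1},\ell(S)\big)$. By the Schur complement formula, the resulting determinant is $\Delta(S)\det M$. It lies in $2^{-mb}\mathbb Z$, since one column is integral and the other $m$ have entries in $2^{-b}\mathbb Z$. So $\Delta(S)\ne0$ implies $\Delta(S)\ge\delta2^{-mb}$.

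(c) We have $p_k-x_k^*=e_k-e_0$ and $\mathbf e\succeq0$, which gives the first claim. The second follows from $c-\min_kg_k(\mathbf p)=\|\mathbf e-\mathbf a\|$ and the bounds on $\mathbf a$. ∎

**Proof of Theorem 3.** The hypotheses give $b+2\log(1/\delta)+3\lambda\le\varepsilon mb$, so the upper bound follows from Theorem 1.

For the lower bound, let $N$ be the largest power of two with $N^2\le\varepsilon m/8$. Put
$$d=N^2,\qquad K=1,\qquad\eta=\frac{\varepsilon\delta}{100},\qquad\rho=1-\delta-4\eta,$$
$$T=\Big\lfloor\frac{(1-\varepsilon)mb}\lambda\Big\rfloor,\qquad N'=\Big\lceil\frac{2\log(mb)}{\log N}\Big\rceil,\qquad W=\Big\lceil\frac{\log(1/\eta)}\delta\Big\rceil .$$
For large $C$, the hypothesis on $m$ gives
$$N\ge\frac{12\log(mb)}{\eta\delta},\qquad\frac1\eta\le m,\qquad T\le m^2b,\qquad n\ge(1-\varepsilon/4)m .$$
The hypothesis on $b$ then gives $N2^{-b}\le\eta$ and
$$\log B\ge b-\log(28mT/\eta)\ge(1-\varepsilon/4)b.$$

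Following Kautz and Singleton [19], identify $\langle d\rangle$ with $\mathbb F_N^2$. Let $\mathcal V$ consist of the indicator vectors of the graphs of all polynomials of degree less than $N'$. Each graph has $N$ points, and two different polynomials share fewer than $N'\le N$ points. Hence $|\mathcal V|=N^{N'}\ge(mb)^2\ge T+1$.

Let $\theta$ be the largest multiple of $2^{-b}$ with $\theta N\le1-\delta-\eta$. Then $\theta N\ge1-\delta-2\eta$.

To check (5), note that $N'\le3\log(mb)/\log N$ and $1/(1-\rho)\le1/\delta\le W\le2\delta^{-1}\log N$. So
$$(W-1)N'+\frac{N'}{1-\rho}\le2WN'\le\frac{12\log(mb)}\delta\le\eta N .$$
Also $\rho^W\le\eta$. Thus (5) follows from $(1-\delta-2\eta)(1-\eta)^2\ge\rho$.

To check (6), note that $\rho\ge0.49$, and so
$$\log(1/\rho)=\lambda+\log(1+4\eta/\rho)\le\lambda+12\eta\le(1+\varepsilon/8)\lambda.$$
Since $\log(4T^2)\le\varepsilon mb/4$, we obtain
$$\log(4T^2\rho^{-T})\le\Big(\frac\varepsilon4+(1-\varepsilon)\Big(1+\frac\varepsilon8\Big)\Big)mb\le\Big(1-\frac\varepsilon2\Big)mb\le n\log B .$$
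Lemma 4 now gives $\mathsf{Det}(m,b,\delta)\ge T+1>(1-\varepsilon)mb/\lambda$. ∎
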